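\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Lm}{\mathrm{L}^{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_{1}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}

\title{A Short Proof of the Wasserstein Stability of Heavy-Tailed SGD\\ with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with heavy-tailed noise is often modeled by a stochastic differential equation driven by an $\alpha$-stable process. For dissipative, possibly non-convex losses, Raj, Zhu, G\"urb\"uzbalaban and \c{S}im\c{s}ekli proved that the law of the solution is Lipschitz in the training data for the $1$-Wasserstein distance, uniformly in time. Their argument imports a contraction theorem, obtained by coupling jump processes, and an ergodic theorem. We give a short proof that imports neither. It rests on one computation: if distances are measured through the Gaussian error function, adding stable noise has the effect of multiplying them by a constant smaller than one. This follows from a Gaussian identity and Jensen's inequality, with no use of the L\'evy measure, the generator or stochastic calculus. The proof covers all $\alpha\in(1,2]$, needs less smoothness, and gives contraction constants that depend on neither $\alpha$ nor the dimension.
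\end{abstract}

\section{Introduction}

In supervised learning one seeks a parameter $\theta\in\R^d$ with small population risk $F(\theta):=\E_{x\sim\mathcal D}[f(\theta,x)]$, where $f$ is a loss and $\mathcal D$ is an unknown distribution on a data space $\mathcal X$. Given a sample $X_n=\{x_1,\dots,x_n\}$, one runs an optimizer such as stochastic gradient descent (SGD) on the empirical risk
\[
\hat F(\theta,X_n):=\frac1n\sum_{i=1}^n f(\theta,x_i).
\]
The iterates of SGD can be heavy-tailed \cite{GSZ}. A common model for this regime is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+d\Lm_t,
\end{equation}
where $\Lm_t$ is a rotationally symmetric $\alpha$-stable L\'evy process. By algorithmic stability \cite{HRS}, the model generalizes if the law of $\theta_t$ changes little when one data point is replaced.

After the quadratic case was treated in \cite{RBGZS}, Raj et al.\ \cite[Theorem~5]{RZGS} established this property for general dissipative losses. They showed that the invariant distributions $\mu,\hat\mu$ for two datasets $X_n,\hat X_n$ satisfy
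\begin{equation}\label{eq:original}
\W(\mu,\hat\mu)\le\left(C_1\lambda^{-1}e^{\lambda}+1\right)e^{L}\rho K_2(2C_0+1),
\qquad \rho:=\frac1n\sum_{i=1}^n\|x_i-\hat x_i\|,
\end{equation}
and they gave a companion bound at finite times. Here $L$ and $K_2$ are regularity constants of the loss, $C_0$ bounds the first moment of the process, and $C_1,\lambda$ describe its exponential contraction in $\W$. Their proof estimates a telescoping sum in three time regimes. It takes ergodicity, moment bounds, a gradient estimate and the contraction from \cite{CDSX}, where the contraction is in turn derived from a theorem of Wang \cite{Wang}.

Zhu et al.\ \cite{ZGRS} later organized stability proofs for SGD around the perturbation theorem of Rudolf and Schweizer \cite{RS}. This shortens the telescoping, but contraction is a hypothesis of that theorem. The extension to momentum in \cite{Dang} also imports its contraction estimate.

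The difficulty therefore lies in the contraction. Wang \cite{Wang} defines a coupling generator, solves its martingale problem, and estimates it on a piecewise defined test function. Luo and Wang \cite{LW} use a coupling that is easier to compute with, which they construct by solving a jump SDE driven by an extended Poisson random measure. In discrete time, Huang, Majka and Wang \cite{HMW}, following \cite{EM}, combine lower bounds on truncated second moments of a coupling with a second-order expansion of a piecewise defined distance. These methods cover more general noise than that of \eqref{eq:sde}.

We show that for \eqref{eq:sde} a closed-form computation can replace these constructions. The paper contributes the following.
\begin{itemize}
\item We prove that adding stable noise turns the modulus of continuity $r+\phi(r)$ into $r+\phi(\kappa r)$ with $\kappa<1$, where $\phi$ is a rescaled error function (Lemma~\ref{lem:noise}). A suitable scale makes this gain exceed the expansion caused by a gradient step, and the contraction follows in a few lines.
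\item We deduce the moment bound and the existence and uniqueness of the invariant distributions from the contraction itself. One geometric sum then gives \eqref{eq:original}, with the smaller prefactor $C_1\lambda^{-1}$. We also recover all the finite-time bounds of \cite[Theorem~12]{RZGS}.
\item The same argument bounds the stability of the Euler--Maruyama scheme, without the additive discretization error of \cite[Corollary~11]{RZGS}.
\end{itemize}

Several ingredients are borrowed. Reflection arguments go back to \cite{LR}. The use of a concave distance under dissipativity at infinity follows Eberle \cite{Eberle}, whose construction already involves a Gaussian integral. The Gaussian case of Lemma~\ref{lem:noise} is essentially the dual form of an identity used by Durmus and Moulines \cite{DM}, and the passage from Euler schemes to their diffusion limits is used in \cite{DBD}. Reflection was combined with subordination, for processes without drift, in \cite{BSW}. For moduli of continuity under non-local heat equations, see \cite{AC}. Deriving ergodicity from contraction is standard (see, e.g., \cite{LW}), and the telescoping identity is the one in \cite{RZGS,CDSX,RS}. What we add is the averaging step in Lemma~\ref{lem:noise}, which carries the Gaussian identity over to stable noise, and the resulting proof.

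\section{Notations and Technical Background}\label{sec:bg}

Besides the inequalities of Jensen and Gr\"onwall, the proofs use only the textbook facts in this section.

\medskip\noindent\textbf{Wasserstein distance.}
We write $\lip{h}$ for the Lipschitz constant of $h:\R^d\to\R$ and $\mu(h)$ for $\int h\,d\mu$. Probability measures with a finite first moment satisfy
\[
\W(\mu,\nu):=\inf_{U\sim\mu,\;U'\sim\nu}\E\|U-U'\|=\sup_{\lip{h}\le1}|\mu(h)-\nu(h)|,
\]
and they form a complete metric space under $\W$ \cite[Chapter~6]{Villani}.

\medskip\noindent\textbf{Alpha-stable L\'evy processes.}
The process $\Lm_t$ starts at $0$ and has c\`adl\`ag paths, independent stationary increments, and characteristic function $\E e^{\mathsf i\langle u,\Lm_t\rangle}=e^{-t\|u\|^\alpha}$. We take $\alpha\in(1,2]$, so that $\E\|\Lm_t\|=t^{1/\alpha}\E\|\Lm_1\|<\infty$. Each increment is a Gaussian vector with a random variance \cite[Section~2.5]{ST}: for every $\eta>0$ there is a random variable $S>0$, independent of $G\sim\mathcal N(0,I_d)$, such that
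\begin{equation}\label{eq:mixture}
\Lm_\eta\overset{\mathrm d}{=}\sqrt S\,G,
\qquad
\E e^{-Sy^2/2}=e^{-\eta|y|^\alpha}\quad\text{for all }y\in\R.
\end{equation}
For $\alpha=2$, this holds with $S=2\eta$.

\medskip\noindent\textbf{SDEs with additive noise.}
If $b:\R^d\to\R^d$ is Lipschitz, Picard iteration solves $\theta^w_t=w+\int_0^tb(\theta^w_s)\,ds+\Lm_t$ uniquely, path by path, and the solution is a Markov process. A superscript always denotes the starting point.

\section{Main Results}

Fix two datasets, and set $b:=-\nabla\hat F(\cdot,X_n)$ and $\hat b:=-\nabla\hat F(\cdot,\hat X_n)$. We compare
\begin{equation}\label{eq:two}
d\theta_t=b(\theta_t)\,dt+d\Lm_t,
\qquad
d\hat\theta_t=\hat b(\hat\theta_t)\,dt+d\Lm_t,
\end{equation}
driven by the same noise. We first state the assumptions, then the stability theorem and its constants, and finally the discrete-time version. All proofs are in the Appendix.

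\subsection{Assumptions}

\begin{assumption}\label{as:1}
There are $K_1,K_2\ge0$ such that, for all $\theta,\hat\theta\in\R^d$ and $x,\hat x\in\mathcal X$,
\[
\|\nabla f(\theta,x)-\nabla f(\hat\theta,\hat x)\|\le K_1\|\theta-\hat\theta\|+K_2\|x-\hat x\|\,(\|\theta\|+\|\hat\theta\|+1).
\]
\end{assumption}

\begin{assumption}\label{as:2}
There are $m,L>0$ and $B,K\ge0$ such that, for every $x\in\mathcal X$, the map $\nabla f(\cdot,x)$ is $L$-Lipschitz, $\|\nabla f(0,x)\|\le B$, and
\[
\langle\nabla f(u,x)-\nabla f(v,x),u-v\rangle\ge m\|u-v\|^2-K\qquad\text{for all }u,v\in\R^d.
\]
\end{assumption}

These are the hypotheses of \cite{RZGS} without the condition on third derivatives. Two points about that paper need a comment.

First, its dissipativity condition is printed with $\nabla f$ in the place of the drift $-\nabla f$. We use the intended sign, which is the one in \cite[Assumption~A]{CDSX}, from which the condition is taken. The printed sign would admit $f=-\|\theta\|^2/2$, for which there is no invariant distribution.

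Second, the results it quotes from \cite{CDSX} require $\alpha\in(1,2)$, and the restriction $\alpha>1$ is necessary. For $d=1$, $\mathcal X=[1,2]$ and $f=x\theta^2/2$, datasets with different means yield two different dilations of a stable law, and these are at infinite $\W$-distance when $\alpha\le1$.

Averaging the assumptions over the data shows that $b$ and $\hat b$ are $L$-Lipschitz and have norm at most $B$ at the origin. It also gives
\begin{align}
\langle b(u)-b(v),u-v\rangle&\le K-m\|u-v\|^2\qquad\text{(and likewise for $\hat b$)},\label{eq:diss}\\
\|b(u)-\hat b(u)\|&\le\rho K_2V(u),\qquad V(u):=2\|u\|+1.\label{eq:gap}
\end{align}
Letting $\|u-v\|\to\infty$ in \eqref{eq:diss} shows that $m\le L$.

\subsection{Continuous-Time Dynamics}

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,2]$, and let Assumptions~\ref{as:1} and~\ref{as:2} hold.

(i) The SDEs \eqref{eq:two} have unique invariant distributions $\mu$ and $\hat\mu$. There are constants $C_0,C_1,\lambda>0$, independent of $n$ and of the data, such that for all $t\ge0$ and $w,y\in\R^d$,
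\begin{align}
\W\big(\Law(\theta^w_t),\Law(\theta^y_t)\big)&\le C_1e^{-\lambda t}\|w-y\|,\label{eq:contr}\\
\E\|\theta^w_t\|&\le C_0(1+\|w\|),\label{eq:mom}
\end{align}
and the same bounds hold for $\hat\theta$.

(ii) For any constants as in (i), and all $t\ge0$ and $w\in\R^d$,
\begin{align}
\W\big(\Law(\theta^w_t),\Law(\hat\theta^w_t)\big)&\le C_1\lambda^{-1}\rho K_2\big(2C_0(1+\|w\|)+1\big),\label{eq:finite}\\
\W(\mu,\hat\mu)&\le C_1\lambda^{-1}\rho K_2(2C_0+1).\label{eq:stat}
\end{align}
\end{theorem}

The constants of \cite{RZGS} are defined by the same properties \eqref{eq:contr} and \eqref{eq:mom}. Since $C_1\lambda^{-1}\le(C_1\lambda^{-1}e^\lambda+1)e^L$, the bound \eqref{eq:stat} implies \eqref{eq:original} for every valid choice of them. The finite-time bounds of that paper are recovered in Appendix~\ref{ap:finite}.

\paragraph{Generalization Bound.}
Suppose that $\mathcal X$ has diameter at most $D$ and that a surrogate loss $\ell(\theta,x)$ is $\mathcal L$-Lipschitz in $\theta$. Replacing one data point gives $\rho\le D/n$. By \eqref{eq:stat}, it changes the stationary expectation of each $\ell(\cdot,x)$ by at most $\mathcal LDC_1K_2(2C_0+1)/(\lambda n)$. For i.i.d.\ data, any such uniform bound also bounds the expected generalization error for $\ell$ \cite[Theorem~2.2]{HRS}. This recovers \cite[Corollary~6]{RZGS}.

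\paragraph{Constants in Theorem~\ref{thm:main}.}
Part (i) is the content of the next two statements, which apply equally to $\theta$ and $\hat\theta$. Set
\begin{equation}\label{eq:const}
a:=1+12L,\qquad R:=2\sqrt{K/m},\qquad C:=e^L\big(1+B+L+\E\|\Lm_1\|\big).
\end{equation}

\begin{proposition}\label{prop:contr}
Under Assumption~\ref{as:2}, the contraction \eqref{eq:contr} holds with
\[
C_1:=1+e^{a^2R^2/2},\qquad\lambda:=\frac{m}{2C_1}.
\]
\end{proposition}

\begin{lemma}\label{lem:erg}
Under Assumption~\ref{as:2}, the moment bound \eqref{eq:mom} holds with $C_0:=CC_1/(1-e^{-\lambda})$. Moreover, $\Law(\theta^0_t)$ converges in $\W$ as $t\to\infty$, and its limit is the unique invariant distribution.
\end{lemma}

Thus $C_1$ and $\lambda$ depend only on $m,K,L$, while $\alpha$ and $d$ enter $C_0$ only through $\E\|\Lm_1\|$. These values are chosen to keep the proof short and are not sharp. Any better ones can be inserted in part (ii).

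\subsection{Discrete-Time Dynamics}

Proposition~\ref{prop:contr} is proved through the Euler--Maruyama scheme
\begin{equation}\label{eq:euler}
Y_{k+1}=Y_k+\eta\,b(Y_k)+\Lm_{(k+1)\eta}-\Lm_{k\eta},
\qquad 0<\eta\le\eta_0:=\min\left\{\frac1a,\frac m{2L^2}\right\}.
\end{equation}
The stability of this scheme is therefore a by-product. Let $\hat Y_k$ be the scheme with drift $\hat b$.

\begin{corollary}\label{cor:disc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and take $C_0,C_1,\lambda$ from Proposition~\ref{prop:contr} and Lemma~\ref{lem:erg}. For every $\eta\le\eta_0$, the chains $Y$ and $\hat Y$ have unique invariant distributions $\nu$ and $\hat\nu$, and
\[
\W(\nu,\hat\nu)\le C_1\lambda^{-1}\rho K_2\big(4e^LC_0+1\big).
\]
\end{corollary}

The bound in \cite[Corollary~11]{RZGS} contains an additional term of order $\eta^{2/\alpha-1}$. The one above tends to zero with $\rho$ at a fixed step-size.

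\section{Conclusion}

We proved the time-uniform Wasserstein stability of the $\alpha$-stable model of SGD from textbook facts. Stable noise is a mixture of Gaussians, and Gaussian smoothing only rescales the argument of the error function. Together these two facts give the contraction, from which the moment bound, ergodicity and stability follow by summing geometric series.

\medskip\noindent\textbf{Future Directions:} The reflection step uses rotational symmetry. It would be useful to have an equally short argument for noise with independent stable coordinates, or for the degenerate noise of momentum methods \cite{Dang}.

\appendix

\section{Background on Markov Semigroups}

For a Lipschitz function $h$, set
\[
P_th(w):=\E h(\theta^w_t),\qquad Qh(w):=\E h\big(w+\eta b(w)+\Lm_\eta\big),
\]
and define $\hat P_t$ and $\hat Q$ in the same way from $\hat b$. The expectations are finite by Lemma~\ref{lem:gron}. The Markov property gives $P_{s+t}=P_sP_t$ and $Q^kh(w)=\E h(Y^w_k)$. By duality, \eqref{eq:contr} is equivalent to
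\begin{equation}\label{eq:dual}
\lip{P_th}\le C_1e^{-\lambda t}\qquad\text{whenever }\lip{h}\le1.
\end{equation}

\section{Proofs of Main Results}

The two lemmas of Appendix~\ref{ap:tech} do not depend on anything in this section. They imply Proposition~\ref{prop:contr}, then Lemma~\ref{lem:erg}, and then Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}
Part (i) is Proposition~\ref{prop:contr} together with Lemma~\ref{lem:erg}. For part (ii), fix $t>0$, $w\in\R^d$ and $h$ with $\lip{h}\le1$. Put $\eta=t/N$ and
\[
\Delta:=\rho K_2\big(2C_0(1+\|w\|)+1\big).
\]
By \eqref{eq:mom}, we have $\rho K_2\hat P_sV(w)\le\Delta$ for all $s\ge0$. By \eqref{eq:sync}, every Lipschitz $g$ satisfies, pointwise,
\[
|(\hat P_\eta-P_\eta)g|\le\lip{g}\,e^{L\eta}\rho K_2\int_0^\eta\hat P_sV\,ds.
\]
Hence $|\hat P_{k\eta}(\hat P_\eta-P_\eta)g(w)|\le\lip{g}\,e^{L\eta}\eta\Delta$ for every $k\ge0$. Telescoping and using \eqref{eq:dual}, we get
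\[
|\hat P_th(w)-P_th(w)|
=\left|\sum_{k=0}^{N-1}\hat P_{k\eta}(\hat P_\eta-P_\eta)P_{(N-1-k)\eta}h(w)\right|
\le\frac{C_1e^{L\eta}\eta\Delta}{1-e^{-\lambda\eta}}.
\]
The right-hand side tends to $C_1\Delta/\lambda$ as $N\to\infty$, which proves \eqref{eq:finite}. To obtain \eqref{eq:stat}, take $w=0$, let $t\to\infty$ and use Lemma~\ref{lem:erg}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contr}}

\begin{proof}
For $r\in\R$, define
\begin{equation}\label{eq:phi}
\phi(r):=\int_0^re^{a^2(R^2-y^2)/2}\,dy,\qquad\psi(r):=r+\phi(r).
\end{equation}
The function $\phi$ is odd and increasing, it is concave on $[0,\infty)$, and $\phi'\ge1$ on $[0,R]$. Also, $r\le\psi(r)\le C_1r$ for $r\ge0$. We say that $h$ \emph{has modulus} $\psi$ if $|h(u)-h(v)|\le\psi(\|u-v\|)$ for all $u,v$.

Let $h$ have modulus $\psi$ and let $\eta\le\eta_0$. Given $u,v\in\R^d$, write
\[
r:=\|u-v\|,\qquad r':=\|u+\eta b(u)-v-\eta b(v)\|\le(1+L\eta)r.
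\]
Then $0\le(1-3L\eta)r'\le(1-2L\eta)r$. Lemma~\ref{lem:noise} and the concavity of $\phi$ give
\[
|Qh(u)-Qh(v)|\le r'+\phi\big((1-2L\eta)r\big)\le\psi(r)+\big[\,r'-r-2L\eta r\phi'(r)\,\big].
\]
The bracket is at most $-m\eta r/2$. Indeed, if $r\le R$, then $\phi'(r)\ge1$ and the bracket is at most $-L\eta r\le-m\eta r$. If $r>R$, then $K\le mr^2/4$, so \eqref{eq:diss} and $\eta L^2\le m/2$ yield
\[
r'^2\le r^2+2\eta(K-mr^2)+\eta^2L^2r^2\le(1-m\eta)r^2,
\]
and hence $r'-r\le-m\eta r/2$.

Since $mr/2\ge\lambda\psi(r)$, the function $Qh$ has modulus $(1-\lambda\eta)\psi$. Every $1$-Lipschitz function has modulus $\psi$, so by linearity and induction,
\begin{equation}\label{eq:Qk}
\lip{Q^kh}\le C_1(1-\lambda\eta)^k\qquad\text{whenever }\lip{h}\le1.
\end{equation}

It remains to let the step-size vanish. Fix $t>0$ and $w$, take $\eta=t/N$, and let $D_k:=\E\|\theta^w_{k\eta}-Y^w_k\|$. The noise cancels in this difference, so $D_0=0$ and
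\[
D_{k+1}\le(1+L\eta)D_k+L\int_{k\eta}^{(k+1)\eta}\E\|\theta^w_s-\theta^w_{k\eta}\|\,ds.
\]
By the Markov property and \eqref{eq:move}, the integral is $O(\eta^{1+1/\alpha})$, uniformly in $k<N$. As $(1+L\eta)^N\le e^{Lt}$, we get $D_N=O(\eta^{1/\alpha})$. Thus $Q^Nh(w)\to P_th(w)$ for every $w$, and \eqref{eq:Qk} gives \eqref{eq:dual} in the limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erg}}

\begin{proof}
Let $\lip{h}\le1$ and $s\in[0,1]$. By \eqref{eq:dual} and Lemma~\ref{lem:gron},
\[
|P_{t+s}h(0)-P_th(0)|=\big|\E\big[P_th(\theta^0_s)-P_th(0)\big]\big|\le CC_1e^{-\lambda t}.
\]
Summing over consecutive unit intervals gives
\[
\W\big(\Law(\theta^0_{t'}),\Law(\theta^0_t)\big)\le C_0e^{-\lambda t}\qquad\text{for all }t'\ge t.
\]
For $t=0$ this reads $\E\|\theta^0_{t'}\|\le C_0$. Applying \eqref{eq:dual} to $h=\|\cdot\|$ then gives $\E\|\theta^w_{t'}\|\le C_0+C_1\|w\|$, which implies \eqref{eq:mom} because $C_1\le C_0$.

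By completeness, $\Law(\theta^0_t)$ has a $\W$-limit $\mu$. By \eqref{eq:dual}, $P_th(w)\to\mu(h)$ for every $w$ and every Lipschitz $h$. Applying this to $P_sh$ gives $\mu(P_sh)=\mu(h)$, so $\mu$ is invariant. If $\mu'$ is any invariant distribution and $h$ is bounded and Lipschitz, then $\mu'(h)=\mu'(P_th)\to\mu(h)$ by dominated convergence. Hence $\mu'=\mu$.
\end{proof}

\subsection{Recovering the Finite-Time Bounds of Raj et al.}\label{ap:finite}

Theorem~12 of \cite{RZGS} bounds $\W(\Law(\theta^w_{N\eta}),\Law(\hat\theta^w_{N\eta}))$ for $\eta\in(0,1)$ in three regimes. It involves an unspecified constant $C$, for which we take the one in \eqref{eq:const}. Let $\Delta$ be as in Appendix~\ref{ap:main}, and put
\[
\Gamma:=2C(K_1+\rho K_2)\big(1+C_0(1+\|w\|)\big)\ge e^L\Delta.
\]

(I) For $N=1$, Assumption~\ref{as:1} and Lemma~\ref{lem:gron} bound the distance by
\begin{multline*}
\int_0^\eta\E\Big[K_1\|\theta^w_s-\hat\theta^w_s\|+\rho K_2\big(\|\theta^w_s\|+\|\hat\theta^w_s\|+1\big)\Big]ds\\
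\le2C(K_1+\rho K_2)(1+\|w\|)\eta^{1+1/\alpha}+\rho K_2(2\|w\|+1)\eta,
\end{multline*}
where both processes were compared with $w$. This is the bound derived in \cite{RZGS}, by the same computation. The statement there places the factor $2C(K_1+\rho K_2)$ on both terms. That version follows by enlarging $C$ until $2CK_1\ge1$, which is possible because $K_1\ge m$.

(II) For $2\le N\le\eta^{-1}+1$, the asserted bound is $(\eta+e^L)(\Delta+\Gamma\eta^{1/\alpha})$. By \eqref{eq:sync} and \eqref{eq:mom}, the distance is at most
\[
\Delta\int_0^{1+\eta}e^{Ls}\,ds\le e^L(\Delta+e^L\Delta\eta)\le e^L(\Delta+\Gamma\eta^{1/\alpha}).
\]

(III) For $N>\eta^{-1}+1$, the asserted bound is $\big(\eta+(C_1\lambda^{-1}e^\lambda+1)e^L\big)(\Delta+\Gamma\eta^{1/\alpha})$. This is at least the bound $C_1\lambda^{-1}\Delta$ of \eqref{eq:finite}.

\subsection{Proof of Corollary~\ref{cor:disc}}

\begin{proof}
Let $J:=\lceil1/\eta\rceil$, so that $1\le J\eta\le2$. For $j\le J$, summing \eqref{eq:euler} gives
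\[
\E\|Y^0_j\|\le2\big(B+\E\|\Lm_1\|\big)+L\eta\sum_{i<j}\E\|Y^0_i\|,
\]
and so $\E\|Y^0_j\|\le2e^LC$ by the discrete Gr\"onwall inequality. The proof of Lemma~\ref{lem:erg} now applies to both chains, with \eqref{eq:Qk} in place of \eqref{eq:dual} and blocks of $J$ steps in place of unit intervals. It shows that their laws converge in $\W$ to unique invariant distributions, and that $\E\|\hat Y^0_k\|\le2e^LC_0$ for all $k$.

By \eqref{eq:gap}, we have $|(\hat Q-Q)g|\le\eta\lip{g}\,\rho K_2V$. Hence, for $\lip{h}\le1$,
\[
|\hat Q^Nh(0)-Q^Nh(0)|
=\left|\sum_{k=0}^{N-1}\hat Q^k(\hat Q-Q)Q^{N-1-k}h(0)\right|
\le\eta\rho K_2(4e^LC_0+1)\sum_{j\ge0}C_1(1-\lambda\eta)^j.
\]
The last sum equals $C_1/(\lambda\eta)$. Letting $N\to\infty$ gives the claim.
\end{proof}

\section{Technical Lemmas}\label{ap:tech}

The first lemma is the key step. It concerns the noise alone.

\begin{lemma}\label{lem:noise}
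Let $\phi,\psi$ be as in \eqref{eq:phi}, and let $0<\eta\le1/a$. If $h$ has modulus $\psi$, then for all $u,v\in\R^d$, with $r=\|u-v\|$,
\[
\big|\E h(u+\Lm_\eta)-\E h(v+\Lm_\eta)\big|\le r+\phi\big((1-3L\eta)r\big).
\]
\end{lemma}

\begin{proof}
We first treat Gaussian noise of a fixed variance $s>0$. Choose coordinates so that $u=(r/2,0,\dots,0)=-v$, and let $z^*$ be $z$ with its first coordinate negated. If $p(z)$ is the density of $u+\sqrt s\,G$, then $p(z^*)$ is the density of $v+\sqrt s\,G$, and $p(z)\ge p(z^*)$ for $z_1>0$. Pairing $z$ with $z^*$ and using that $\psi$ is odd, we find
\begin{align*}
\big|\E h(u+\sqrt s\,G)-\E h(v+\sqrt s\,G)\big|
&=\left|\int_{z_1>0}\big(h(z)-h(z^*)\big)\big(p(z)-p(z^*)\big)\,dz\right|\\
&\le\int_{z_1>0}\psi(2z_1)\big(p(z)-p(z^*)\big)\,dz\\
&=\int_{\R^d}\psi(2z_1)\,p(z)\,dz
=r+\E\phi(r+2\sqrt s\,G_1).
\end{align*}
Let $Z\sim\mathcal N(0,1)$ be independent of everything else. The function $\phi(r)$ is a constant multiple of $\E\,\mathrm{sign}(ar+Z)$, and $Z+2a\sqrt s\,G_1$ has the law of $\sqrt{1+4a^2s}\,Z$. Therefore
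\[
\E\phi(r+2\sqrt s\,G_1)=\phi\left(\frac r{\sqrt{1+4a^2s}}\right).
\]

Now average over $s=S$, as in \eqref{eq:mixture}. Since $\phi$ is concave on $[0,\infty)$, Jensen's inequality gives
\[
\big|\E h(u+\Lm_\eta)-\E h(v+\Lm_\eta)\big|\le r+\phi(\kappa r),
\qquad\kappa:=\E(1+4a^2S)^{-1/2}.
\]
Integrating $e^{-S(2aZ)^2/2}$ first in $Z$ gives $\kappa$, while integrating it first in $S$ gives $\E e^{-\eta|2aZ|^\alpha}$. The event $\{|Z|\ge1/2\}$ has probability greater than $1/2$, and on it $|2aZ|^\alpha\ge a$, because $a\ge1$ and $\alpha\ge1$. As $a\eta\le1$, we conclude that
\[
1-\kappa=\E\big[1-e^{-\eta|2aZ|^\alpha}\big]\ge\tfrac12(1-e^{-a\eta})\ge\tfrac14a\eta\ge3L\eta.\qedhere
\]
\end{proof}

The second lemma collects two routine consequences of Gr\"onwall's inequality.

\begin{lemma}\label{lem:gron}
Under Assumption~\ref{as:2}, for all $t\ge0$ and $w\in\R^d$,
\begin{equation}\label{eq:move}
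\E\|\theta^w_t-w\|\le e^{Lt}\Big(t(B+L\|w\|)+t^{1/\alpha}\E\|\Lm_1\|\Big),
\end{equation}
and likewise for $\hat\theta$. For $t\le1$, this is at most $C(1+\|w\|)t^{1/\alpha}$. If Assumption~\ref{as:1} also holds, then
\begin{equation}\label{eq:sync}
\|\theta^w_t-\hat\theta^w_t\|\le\rho K_2\int_0^te^{L(t-s)}V(\hat\theta^w_s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
With $U_t:=t(B+L\|w\|)+\|\Lm_t\|$, we have $\|\theta^w_t-w\|\le U_t+L\int_0^t\|\theta^w_s-w\|\,ds$. Gr\"onwall's inequality, applied to each path, gives $\|\theta^w_t-w\|\le U_t+L\int_0^te^{L(t-s)}U_s\,ds$. Since $\E U_s$ increases with $s$, taking expectations proves \eqref{eq:move}.

In the difference $\theta^w_t-\hat\theta^w_t$ the noise cancels, so \eqref{eq:gap} gives
\[
\|\theta^w_t-\hat\theta^w_t\|\le\int_0^t\Big(L\|\theta^w_s-\hat\theta^w_s\|+\rho K_2V(\hat\theta^w_s)\Big)\,ds.
\]
A second application of Gr\"onwall's inequality proves \eqref{eq:sync}.
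\end{proof}

\end{document}
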